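\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cT}{\mathcal T}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\eps}{\varepsilon}

\title{Layered Taylor Representations of Polynomial Size\\ for Networked MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chikhi, Chaoui, Ozdaglar and Amin showed that, when expected future rewards are $q$ times differentiable, the local critics of a networked MDP are approximated by Taylor polynomials with few monomials per centroid. Their theorem does not control the number of centroids, and we show that accuracy $\eps$ can require $\exp(\eps^{-c})$ of them. We replace the single expansion by one stable expansion per agent and time step. Under the same assumption on the environment, and for smooth policies, the resulting critic has \emph{total} size polynomial in $1/\eps$ and independent of the number of agents. This holds on every bounded-degree graph, even for discontinuous transition kernels. Smoothness of the policy can be exchanged for regularity in the actions, but cannot simply be dropped. When both hold and the global context is finite, we determine the optimal size on graphs of polynomial growth. It is $\widetilde\Theta(\eps^{-\alpha})$ bits, with
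\[
\alpha=\frac{(\Delta+1)(d_s+d_a)}{q}+\frac{2d_s}{2q+d_s},
\]
where $\Delta$ is the maximum degree and $d_s,d_a$ are the state and action dimensions of one agent. In that setting we also obtain polynomial sample bounds for critic learning, with no conditioning hypothesis and no feature misspecification.
\end{abstract}

\section{Introduction}

In a networked Markov decision process, each agent interacts only with its neighbors in a graph. Discounting then makes the local critic $Q_i^\pi$ of agent $i$ almost independent of distant agents \citep{qu}. To accuracy $\eps$, it is a function of the $m$ agents within distance $\kappa\asymp\log(1/\eps)$ of $i$. This removes the network size $N$ from the problem. However, $m$ grows as $\eps$ decreases, and on a regular tree it is a power of $1/\eps$. A representation whose size is exponential in $m$ therefore still suffers from the curse of dimensionality.

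Existing guarantees for networked critics either pay this price or keep an approximation error as an unquantified term. Tabular critics have exponentially many entries. Spectral critics use known dynamics with additive Gaussian noise \citep{ren,dwang}, and the feature bound of \citet[Theorem~1]{dwang} is exponential in $m$. Recent analyses of linear and deep localized critics on finite spaces take the approximation error of the chosen class as an input \citep{zhang,wwang}. In optimal control, separable approximations still involve general functions of whole neighborhoods \citep{sperl}. Deep networks avoid the curse when the constituent maps are regular or are themselves approximable by small networks \citep{poggio,jentzen}, which for an MDP is a hypothesis on the dynamics.

The closest work is that of \citet{chikhi}, who assume only that expected future rewards are smooth in the initial state. Their Theorem~1 approximates $Q_i^\pi$ by an order-$n$ Taylor polynomial around the nearest of $K$ centroids, with $O(m^n)$ monomials per centroid. The error is governed by the cluster radii, and the value of $K$ needed to make these small is not bounded.

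\paragraph{Our contribution.}
We bound the size of the entire representation. Theorem~\ref{thm:poly} gives a critic of size polynomial in $m$ and $1/\eps$ under the assumption of \citet{chikhi}, provided that the policy is smooth or the dependence on actions is regular. Proposition~\ref{prop:sep} shows that their representation cannot achieve this, and that no representation can without some such proviso. Table~\ref{tab} displays the gap. For finite contexts, Theorem~\ref{thm:sharp} identifies the optimal exponent on graphs of polynomial growth. Theorem~\ref{thm:learn} gives the corresponding learning guarantees.

\begin{table}[h]
\centering
\caption{Worst-case size for uniform error $\eps$ on large graphs. Here $b$ is the size of a $(1+\kappa_\pi)$-hop neighborhood, $\kappa_\pi$ is the policy radius, and $d\le d_s+d_a$.}
\label{tab}
\smallskip
\begin{tabular}{lcc}
\toprule
Graph & Taylor Centroid, or any fixed linear features & Layered Taylor\\
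 & (Proposition~\ref{prop:sep}) & (Theorem~\ref{thm:poly})\\
\midrule
Ring & $\ge\exp(c\log^2(1/\eps))$ & $\widetilde O(\eps^{-2-bd/q})$\\
Planar grid & $\ge\exp(c\log^3(1/\eps))$ & $\widetilde O(\eps^{-2-bd/q})$\\
Regular tree, $\Delta\ge3$ & $\ge\exp(\eps^{-c})$ & $\le\eps^{-C}$\\
\bottomrule
\end{tabular}
\end{table}

Several ingredients are classical. Local tables come from factored MDPs \citep{kearns}, and fixing the randomness in advance comes from \citet{ng}. Stability of value iteration under approximation operators of small norm goes back to \citet{gordon} and \citet{tvr}, and such norms are commonly controlled by oversampling \citep{jetter}. Our compression step adapts randomized quadrature \citep{bakhvalov,haber}. Two difficulties are specific to the present setting. Nearby states may have unrelated transition laws, so the kernel itself cannot be approximated. Moreover, high-order expansions use signed weights, whose norms multiply over all agents and time steps.

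\section{Problem Setting}

We use the model of \citet{chikhi}. The agents are the $N$ vertices of a graph of maximum degree $\Delta$. The ball of radius $k$ around $i$ is $\cN_i^k$, and $\cN_i:=\cN_i^1$. The state space $\cS_j\subset\mathbb R^{d_s}$ of agent $j$ is compact and convex, with $\ell^1$-diameter at most $D$. The action spaces $\cA_j$ and the space $\cZ$ of global contexts are standard Borel. Transitions and policies are Borel kernels of the form
\[
P_g(dz'\mid z)\prod_jP_j(ds_j'\mid z,s_{\cN_j},a_{\cN_j}),
\qquad
\pi(da\mid z,s)=\prod_j\pi_j\bigl(da_j\mid s_{\cN_j^{\kappa_\pi}},h_j(z)\bigr),
\]
where $h_j(z)$ is what agent $j$ sees of the context. Rewards satisfy $|r_i(s_i,a_i)|\le R_{\max}$, the discount is $\gamma\in(0,1)$, and $V_{\max}:=R_{\max}/(1-\gamma)$. The local critic is
\[
Q_i^\pi=\sum_{t\ge0}\gamma^tg_{i,t},\qquad
g_{i,t}(z,s,a):=\E_\pi\bigl[r_i(S_{i,t},A_{i,t})\mid (Z_0,S_0,A_0)=(z,s,a)\bigr].
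\]

\begin{assumption}[Expected reward regularity]\label{asm}
For some integer $q\ge1$ and all $i,t,z,a$, the function $g_{i,t}(z,\cdot,a)$ is $C^q$, and its partial derivatives of order at most $q$ are bounded by $\bar L$.
\end{assumption}

\citet{chikhi} impose this with $q\ge2$ and for all factorized policies. Our upper bounds need it only for the policy being evaluated. The models in our lower bounds satisfy it for all policies. We combine it with one or both of the following conditions.

\begin{itemize}
\item[(P)] \emph{Smooth policy.} Each $\pi_j$ has a density, with respect to a fixed probability measure on $\cA_j$, that is $C^q$ in the state. Its state derivatives of order at most $q$ are bounded by $B\ge1$.
\item[(A)] \emph{Regular actions.} Either every $\cA_j$ has at most $A_{\max}$ elements, in which case we put $d_a=0$, or every $\cA_j\subset\mathbb R^{d_a}$ is compact and convex with $\ell^1$-diameter at most $D$. In the second case, each $g_{i,t}$ is $C^q$ in each $a_j$, with derivatives of order at most $q$ bounded by $\bar L$.
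\end{itemize}

Condition (P) does not restrict the environment. It holds for Gaussian policies with fixed variance and a uniformly bounded affine mean with bounded gains, clipped or not. These are the policies that \citet{chikhi} use with their critics.

Fix $\eps\in(0,1/2]$, and let $T\ge1$ be the least integer with $\gamma^{T+1}V_{\max}\le\eps/4$. Put
\[
\sigma:=1+\kappa_\pi,\quad \kappa:=\sigma(T+1),\quad
m:=\max_j|\cN_j^\kappa|,\quad b:=\max_j|\cN_j^\sigma|,\quad L_\eps:=\log(m/\eps).
\]
Positive constants $C,c$ may change from line to line. They depend only on $\gamma$, $q$, $R_{\max}$, $\bar L$, $B$, $D$, $A_{\max}$, $d_s$, $d_a$, $\Delta$ and $\kappa_\pi$, and also on $|\cZ|$ in Theorems~\ref{thm:sharp} and~\ref{thm:learn}. We always have $m\le(\Delta+1)^\kappa\le\eps^{-C}$. On graphs of polynomial growth, $m$ is polylogarithmic in $1/\eps$.

\section{Layered Taylor Critics}

\subsection{Stable expansions and polynomial size}

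We first treat the variables of a single agent. We expand around a nearby centroid $\mu$, but take the derivatives from a polynomial $I_\mu f$ that interpolates $f$ on a stencil much wider than the spacing of the centroids:
\begin{equation}\label{eq:rule}
f(x)\approx f(\mu)+\sum_{1\le|\beta|\le q-1}\frac{\partial^\beta(I_\mu f)(\mu)}{\beta!}(x-\mu)^\beta
=:\sum_y w(y\mid x)f(y).
\end{equation}
The wide stencil makes the norm of this rule close to one.

\begin{lemma}[Stable Taylor rule]\label{lem:rule}
Let $\cX\subset\mathbb R^e$ be compact and convex with $\ell^1$-diameter at most $D$, where $e\in\{d_s,d_a\}$. Let $H,\eta\in(0,1]$. There are a set $\cY\subset\cX$ of at most $C(\eta H)^{-e}$ nodes and Borel weights $w(y\mid x)$ such that, for every $x\in\cX$, at most $C$ weights are nonzero,
\[
\sum_yw(y\mid x)=1,\qquad\text{and}\qquad\sum_y|w(y\mid x)|\le1+\eta .
\]
If $f$ is $C^q$ with derivatives of order $q$ bounded by $L$, then $|f(x)-\sum_yw(y\mid x)f(y)|\le CLH^q$.
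\end{lemma}

When using (P) alone, put $x_j:=s_j$ and $d:=d_s$. When using (A), put $x_j:=(s_j,a_j)$ and $d:=d_s+d_a$. Each $s_j$ or $a_j$ occurring in $x$ is called a \emph{block}. Choose
\[
\eta:=\frac{1-\gamma}{8m},\qquad \zeta:=\frac{c_0\eps}{m},\qquad H:=\zeta^{1/q},
\]
with a small constant $c_0\le1$. Let $\Pi$ be the operator that applies Lemma~\ref{lem:rule} in each convex block and the identity in each finite block, all of whose points count as nodes. The node set $\cY_j$ of agent $j$ has at most
\[
K_0:=Cm^{2d}\eps^{-d/q}
\]
elements. We write $\cY_I:=\prod_{j\in I}\cY_j$.

Applying $\Pi$ directly to the critic would involve up to $K_0^m$ values. We generate these values recursively from small tables. Let $I_t:=\cN_i^{\kappa-\sigma t}$. A \emph{Taylor network} consists of tables
\[
R_t:\cY_{\cN_i^\sigma}\to[-R_{\max},R_{\max}]\quad(0\le t\le T),\qquad
F_{j,t}:\cY_{\cN_j^\sigma}\to\cX_j\quad(0\le t<T,\ j\in I_{t+1}),
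\]
where $\cX_j$ is the range of $x_j$. With $F_t:=(F_{j,t})_j$, its output is the function $f_0$ defined by
\begin{equation}\label{eq:net}
f_{T+1}:=0,\qquad f_t:=\Pi\bigl(R_t+\gamma f_{t+1}\circ F_t\bigr).
\end{equation}
This is well defined because $\Pi$ reads only node values and $f_t$ depends only on $x_{I_t}$. A \emph{layered Taylor critic} is an average of finitely many such outputs.

\begin{theorem}[Polynomial-size Taylor representation]\label{thm:poly}
Let Assumption~\ref{asm} hold, together with (P) or (A). For every agent $i$ there is a layered Taylor critic $\widehat Q_i^\pi$ with
\[
\|Q_i^\pi-\widehat Q_i^\pi\|_\infty\le\eps
\]
whose tables contain, in total, at most
\[
C\,m^{2+2bd}L_\eps^2\;\eps^{-2-bd/q}
\]
entries of $CL_\eps$ bits each. The entries depend on $(z,a_{\cN_i^\kappa})$ under (P), and only on $z$ under (A). In particular, the total size is at most $\eps^{-C}$, for every $N$.
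\end{theorem}

The coefficients in Theorem~1 of \citet{chikhi} are also arbitrary functions of $(z,a_{\cN_i^\kappa})$, so the two counts are comparable. The kernel needs no continuity because the proof applies the Taylor remainder only to true value functions. An individual network may be very irregular.

\subsection{Limits of single-layer representations}

The Taylor Centroid critic of \citet{chikhi} averages $Q_i^\pi$ over the states and actions outside a ball around $i$. It then takes the Taylor polynomial in $s$, of order $1\le n\le q-1$, at one of $K$ centroids selected from $s$.

\begin{proposition}[Separations]\label{prop:sep}
Let $\cS_j=[-1,1]$ and $R_{\max}=\bar L=1$. Fix a graph, an agent $i$ and a radius $k$ with $m_k:=|\cN_i^k|-1\ge1$, and let $\eps\le c\gamma^k$. Consider models with $k+2$ contexts that satisfy Assumption~\ref{asm} for all policies.
\begin{itemize}
\item[(a)] For one such model, with two actions per agent, every Taylor Centroid critic of uniform error at most $\eps$ has $K\ge(c\gamma^k/\eps)^{m_k/q}$. This holds for every policy, radius, order and choice of centroids.
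\item[(b)] Any linear space that uniformly approximates within $\eps$ the critics of all such models with one action per agent has dimension at least $(c\gamma^k/\eps)^{m_k/q}$.
\item[(c)] For $\cA_j=[-1,1]$ and the policy $a_j=s_j$, any code describing $Q_i^\pi(z,\cdot,a)$ within $\eps$ for all such models needs $2^{m_k}$ bits, already for one fixed $(z,a)$.
\end{itemize}
\end{proposition}

Taking $k=\lfloor\log(1/\eps)/(2\log(1/\gamma))\rfloor$ in (a) and (b) gives the lower bounds of Table~\ref{tab}. These models satisfy (A), so Theorem~\ref{thm:poly} applies to them. Part (c) shows that Theorem~\ref{thm:poly} fails on the planar grid if both (P) and (A) are removed.

\subsection{The optimal exponent}

Suppose now that (P) and (A) both hold and that $\cZ$ is finite. A single set of one-hop tables can then replace the average over networks. Let $\cY_j^s$ be the state nodes of agent $j$, and write $(\pi u)(z,s):=\int u(z,s,a)\,\pi(da\mid z,s)$.

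A \emph{one-hop critic} is specified by a table $\widehat r:\cY_i\to[-R_{\max},R_{\max}]$, a stochastic matrix $\widehat P_g$, and \emph{rows} $W_j(\cdot\mid z,y_{\cN_j})$ for $j\in\cN_i^{\kappa-1}$. Each row is a signed measure on $\cY_j^s$ with mass one and $\ell^1$ norm at most $1+2\eta$. The critic is $\widehat Q^{[0]}$, where $\widehat Q^{[T+1]}:=0$, $\widehat Q^{[t]}:=\Pi\widehat\cB\widehat Q^{[t+1]}$, and
\[
(\widehat\cB u)(z,y):=\widehat r(y_i)+\gamma\sum_{z',y'}\widehat P_g(z'\mid z)\prod_{j\in\cN_i^{\kappa-1}}W_j(y_j'\mid z,y_{\cN_j})\;(\pi u)(z',y').
\]

Fix the graph, the spaces and a policy satisfying (P). Let the kernels and rewards range over those satisfying Assumption~\ref{asm} and (A). We write $\mathcal H_i(\eps)$ for the base-two logarithm of the least number of uniform $\eps$-balls covering the resulting critics $Q_i^\pi$. This is the number of bits used by the best representation of any kind.

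\begin{theorem}[Optimal size]\label{thm:sharp}
Let $d=d_s+d_a$ and $\displaystyle\alpha:=\frac{(\Delta+1)d}{q}+\frac{2d_s}{2q+d_s}$.
\begin{itemize}
\item[(a)] We have $\mathcal H_i(\eps)\le\mathsf b_\eps:=Cm^{4+2(\Delta+1)d}L_\eps^2\,\eps^{-\alpha}$, and the centers of the balls can be taken to be one-hop critics.
\item[(b)] Let $\cS_j=[-1,1]^{d_s}$, let $\cA_j$ be finite or equal to $[-1,1]^{d_a}$, and let $|\cZ|\ge3$. Suppose that $i$ has degree $\Delta$ and that some agent lies at distance two from $i$. Then $\mathcal H_i(\eps)\ge c\,\eps^{-\alpha}$ for $\eps\le c$.
\end{itemize}
Hence, in the setting of (b), $\mathcal H_i(\eps)=\widetilde\Theta(\eps^{-\alpha})$ on graphs of polynomial growth.
\end{theorem}

The first term of $\alpha$ is the cost of a smooth function of one \emph{one-hop} neighborhood. The second is the cost of describing one agent's next-state law, as seen by smooth value functions. The lower bound uses only two transitions. On rings and grids, all later time steps and all more distant agents together therefore cost only a polylogarithmic factor.

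\section{Learning the Critic}

Theorem~2 of \citet{chikhi} is conditional on well-conditioned LSTD matrices, and its error includes a misspecification term that does not decrease with the sample size. One-hop critics avoid both. If the context is partly hidden, some error is unavoidable. We measure it by
\[
\omega_i:=\sup\bigl\{|Q_i^\pi(z,s,a)-Q_i^\pi(z',s,a)|:\ s,\ a,\ h_i(z)=h_i(z')\bigr\}.
\]
No critic that sees the context only through $h_i$ has uniform error below $\omega_i/2$.

\begin{theorem}[Finite-sample error]\label{thm:learn}
Let Assumption~\ref{asm}, (P) and (A) hold, let $\cZ$ be finite, and let $\delta\in(0,1)$.
\begin{itemize}
\item[(a)] From each of $M_c$ independent rollouts of $\pi$, record $(h_i(Z),S,A)$ at a fixed or independently drawn time, together with the discounted sum of the $T+1$ rewards of agent $i$ starting then. Let $\nu$ be the law of $(Z,S,A)$ at that time. If $M_c\ge C\eps^{-2}(\mathsf b_\eps+\log(1/\delta))$, then least squares over a finite set of clipped one-hop critics returns $\widetilde Q_i$ with
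\[
\|\widetilde Q_i-Q_i^\pi\|_{L^2(\nu)}\le2\omega_i+4\eps
\]
with probability at least $1-\delta$.
\item[(b)] Suppose that a simulator returns the rewards and one transition from any chosen $(z,s,a)$. Then
\[
Cm^{3+2(\Delta+1)d}\,\eps^{-2-(\Delta+1)d/q}\log\frac{Nm}{\eps\delta}
\]
calls yield one-hop critics with $\max_i\|\widetilde Q_i-Q_i^\pi\|_\infty\le\eps$, with probability at least $1-\delta$. In the setting of Theorem~\ref{thm:sharp}(b), every method achieving this with $\delta=1/4$ needs $c\,\eps^{-2-(\Delta+1)d/q}$ calls.
\end{itemize}
\end{theorem}

Part (a) requires no resets and no coverage. The rate in (b) has the form known for smooth single-agent MDPs \citep{maran}, with the dimension of the whole system replaced by $(\Delta+1)d$. When the context is observed, (b) supplies the uniform critic bound required by the policy-optimization guarantee of \citet[Theorem~3]{chikhi}, at any prescribed level.

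\section{Algorithm and Complexity}

The sums in \eqref{eq:net} have exponentially many terms, but they can be evaluated by sampling.

\begin{algorithm}[H]
\caption{One evaluation pass of a layered Taylor critic at $x$}
\begin{algorithmic}[1]
\State Pick one of the networks uniformly. Set $\Omega\gets1$ and $Y\gets0$.
\For{$t=0,\dots,T$}
\State Independently for each block $k$ in $I_t$, draw $y_k$ with probability $|w(y_k\mid x_k)|/\|w(\cdot\mid x_k)\|_1$.
\State Multiply $\Omega$ by $\prod_k\operatorname{sign}(w(y_k\mid x_k))\,\|w(\cdot\mid x_k)\|_1$.
\State Set $Y\gets Y+\gamma^t\Omega R_t(y)$ and, if $t<T$, set $x\gets F_t(y)$.
\EndFor
\State \Return $Y$
\end{algorithmic}
\end{algorithm}

Backward induction in \eqref{eq:net} gives $\E Y=\widehat Q_i^\pi(x)$. By Lemma~\ref{lem:prod}, step $t$ has $|\Omega|\le\gamma^{-(t+1)/4}$, so $|Y|\le C$. Thus $C\eps^{-2}\log(2/\delta)$ passes give accuracy $\eps$ with probability $1-\delta$. Each pass uses $O(mT)$ table lookups and applications of \eqref{eq:rule}. One-hop critics are evaluated in the same way, by also sampling from $\widehat P_g$, $|W_j|$ and $\pi$. In that case $|\Omega|\le\gamma^{-(t+1)/2}$.

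\section{Conclusion and limitations}

For smooth policies, expected reward regularity suffices for critics of polynomial total size. With finite contexts and regular actions, the optimal exponent on graphs of polynomial growth is $\alpha$.

We do not claim that the exponent in Theorem~\ref{thm:poly} is optimal. Our powers of $m$ are large, so the optimal exponent on graphs of exponential growth also remains open. The guarantee in Theorem~\ref{thm:learn}(a) is in $L^2(\nu)$, and we have no efficient method for its least-squares problem. The estimator in part (b) is efficient but needs a simulator. Finally, the tables act as a local surrogate model, so the approach is model-free only in that the kernel is unknown and has no prescribed form.

\appendix
\numberwithin{lemma}{section}

\section{Proofs of the main-text results}

\paragraph{Overview.}
Section~\ref{a:rule} establishes the properties of $\Pi$. Sections~\ref{a:poly}--\ref{a:learn} prove Theorem~\ref{thm:poly}, Proposition~\ref{prop:sep}, Theorem~\ref{thm:sharp} and Theorem~\ref{thm:learn}, in this order. In bounds of the form $Cm\zeta$, the constant does not depend on $c_0$. We choose $c_0$ so that each such bound is at most $\eps/4$.

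\subsection{The stable Taylor rule}\label{a:rule}

\begin{proof}[Proof of Lemma~\ref{lem:rule}]
After a translation, we work in the linear span of $\cX$, in which $\cX$ has nonempty interior. Let $\mathcal P$ be the polynomials of degree less than $q$ on this space, and let $p=\dim\mathcal P$. Choose $u_1,\dots,u_p\in\cX$ maximizing the absolute Vandermonde determinant. By Cramer's rule, the associated Lagrange polynomials satisfy $|\ell_k|\le1$ on $\cX$.

\emph{Nodes.} Put $\tau:=\eta/(8pq^2)$. Take a maximal set of centroids $\mu\in\cX$ for which the sets $\mu+\tau H\cX$ are disjoint. These sets lie in $(1+\tau H)\cX$, so comparing volumes gives at most $(1+1/(\tau H))^e$ centroids. By maximality, each $x\in\cX$ can be written as
\[
x=\mu+\tau Hv,\qquad v\in\cX-\cX,
\]
for some centroid $\mu$. We use the first such centroid in a fixed order. The nodes are the centroids and their stencil points $\mu_k:=\mu+H(u_k-\mu)$, which lie in $\cX$ by convexity.

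\emph{Weights.} The interpolant $I_\mu f(x):=\sum_kf(\mu_k)\,\ell_k(\mu+(x-\mu)/H)$ reproduces $\mathcal P$. The rule \eqref{eq:rule} equals
\[
f(\mu)+I_\mu f(x)-I_\mu f(\mu)=f(\mu)+\sum_{k=1}^p\bigl[\ell_k(\mu+\tau v)-\ell_k(\mu)\bigr]f(\mu_k).
\]
It has at most $p+1$ weights and reproduces $\mathcal P$, so its weights sum to one.

Markov's inequality states that $|P'|\le2n^2\max_{[0,1]}|P|$ on $[0,1]$ for a polynomial $P$ of degree at most $n$. Applied on a segment, it gives $|\partial_{x'-x_0}\ell(x_0)|\le2q^2\max_\cX|\ell|$ for $x_0,x'\in\cX$ and $\ell\in\mathcal P$. For every $x_0\in\cX$, the vector $v$ is a difference of two such directions. Hence $\max_\cX|\partial_v\ell|\le4q^2\max_\cX|\ell|$. Iterating this bound in the finite Taylor series of $\ell_k$ at $\mu$ yields
\[
|\ell_k(\mu+\tau v)-\ell_k(\mu)|\le\exp(4q^2\tau)-1\le8q^2\tau=\eta/p .
\]
The weights therefore have $\ell^1$ norm at most $1+\eta$.

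\emph{Error.} Every node used at $x$ lies within $\ell^1$ distance $2DH$ of $x$. Subtract from $f$ its Taylor polynomial of order $q-1$ at $x$, which the rule reproduces. The remainder vanishes at $x$ and is at most $L(2DH)^q/q!$ at those nodes. The error is at most $1+\eta$ times this quantity.
\end{proof}

Call a function \emph{blockwise smooth} if it is $C^q$ in each convex block separately, with derivatives of order $q$ bounded by $C$. Let $\Pi^s$ apply the rule to the state blocks only.

\begin{lemma}[Products of stable rules]\label{lem:prod}
We have $\Lambda:=(1+\eta)^{2m}\le\gamma^{-1/4}$. If $f$ depends on at most $m$ agents, then $\Pi f$ depends only on those agents, and $\|\Pi f\|_\infty$ is at most $\Lambda$ times the maximum of $|f|$ over the nodes. If $f$ is also blockwise smooth, then $\|\Pi f-f\|_\infty\le Cm\zeta$. The same statements hold for $\Pi^s$ and functions of $s$.
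\end{lemma}

\begin{proof}
First, $\Lambda\le\exp((1-\gamma)/4)\le\gamma^{-1/4}$. Since the weights sum to one, only the at most $2m$ blocks on which $f$ depends are affected. Their operators $\Pi_1,\Pi_2,\dots$ each have norm at most $1+\eta$. Finally,
\[
f-\Pi f=\sum_k\Pi_1\cdots\Pi_{k-1}(f-\Pi_kf),
\]
and each term is at most $C\Lambda H^q=C\Lambda\zeta$ by Lemma~\ref{lem:rule}.
\end{proof}

We will also use the analogous identity for signed measures,
\begin{equation}\label{eq:tele}
\bigotimes_k\nu_k-\bigotimes_k\nu_k'=\sum_k\Bigl(\bigotimes_{l<k}\nu_l\Bigr)\otimes(\nu_k-\nu_k')\otimes\Bigl(\bigotimes_{l>k}\nu_l'\Bigr).
\end{equation}

Fix $i$. Define $Q^{[t]}:=\sum_{u=0}^{T-t}\gamma^ug_{i,u}$ and $V^{[t]}:=\pi Q^{[t]}$, with $Q^{[T+1]}=0$. These functions are bounded by $V_{\max}$. Writing $P$ for the one-step transition operator, we have
\begin{equation}\label{eq:bell}
Q^{[t]}=r_i+\gamma PV^{[t+1]},\qquad \|Q^{[0]}-Q_i^\pi\|_\infty\le\eps/4 .
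\end{equation}

\begin{lemma}[Truncated critics]\label{lem:val}
For $0\le t\le T$ and fixed $z$, the function $Q^{[t]}$ depends only on the agents in $\cN_i^{\sigma(T-t)}$, and $V^{[t]}$ only on those in $\cN_i^{\sigma(T-t)+\kappa_\pi}$. The function $Q^{[t]}$ is blockwise smooth in $s$, and under (A) in $(s,a)$. Under (P), $V^{[t]}$ is blockwise smooth.
\end{lemma}

\begin{proof}
By factorization, $\pi$ enlarges the radius of dependence by $\kappa_\pi$, and $P$ enlarges it by one. The first claim follows from \eqref{eq:bell} by backward induction. The relevant derivatives of $Q^{[t]}$ are bounded by $\bar L/(1-\gamma)$.

Under (P), $V^{[t]}$ is the integral of $Q^{[t]}$ times a product of densities, and dominated convergence allows differentiation under the integral. The block $s_j$ enters $Q^{[t]}$ and at most $b$ densities. A derivative of order at most $q$ in $s_j$ thus produces at most $(b+1)^q$ terms. In each term, at most $q$ densities are differentiated and the others integrate to one. The derivative is therefore bounded by $(b+1)^qB^q\bar L/(1-\gamma)$.
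\end{proof}

\subsection{Polynomial-size representation}\label{a:poly}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Fix the initial context $z_0$ and, in case (P), the initial action $a$.

\paragraph{Step 1: a random network.}
Every probability kernel into a standard Borel space is the law of a measurable function of its argument and a uniform random seed \citep[Lemma~3.22]{kallenberg}. Run the context chain $(Z_t)$ from $z_0$. Independently, draw one seed for each $P_j$ and each $\pi_j$ at each step, and let $\xi_t$ collect the seeds of step $t$. They define random maps of $x$ as follows.

In case (P), generate actions from $\pi(\cdot\mid Z_t,x)$, except that the given $a$ is used at $t=0$. Let $R_t(x)$ be the resulting reward of $i$, and let $F_{j,t}(x)$ be the next state of $j$ generated from $P_j$ in context $Z_t$.

In case (A), put $R_t(x)=r_i(x_i)$. Generate the next states $s'$ from $(Z_t,x)$, then actions $a'$ from $\pi(\cdot\mid Z_{t+1},s')$, and put $F_{j,t}(x)=(s_j',a_j')$.

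In both cases, $F_{j,t}$ reads only $x_{\cN_j^\sigma}$ and $R_t$ reads only $x_{\cN_i^\sigma}$. Restricting these maps to the nodes gives a Taylor network. Its law depends only on $z_0$ and, in case (P), on $a_{\cN_i^\kappa}$.

Let $\varphi_t:=R_t+\gamma f_{t+1}\circ F_t$, viewed as a function on $\cY_{I_t}$, so that $f_t=\Pi\varphi_t$. Lemma~\ref{lem:prod} gives $\|\varphi_t\|_\infty\le R_{\max}+\gamma\Lambda\|\varphi_{t+1}\|_\infty$. Hence every realization satisfies
\begin{equation}\label{eq:bound}
\|\varphi_t\|_\infty\le R_{\max}/(1-\sqrt\gamma).
\end{equation}

\paragraph{Step 2: bias.}
Define
\[
(\cB_tu)(z,x):=\E\bigl[R_t(x)+\gamma u(Z_{t+1},F_t(x))\mid Z_t=z\bigr],\qquad
\bar f_t(z,x):=\E[f_t(x)\mid Z_t=z].
\]
Conditioning on $Z_t=z$ means starting the context chain from $z$ at time $t$. The operator $\cB_t$ is an exact Bellman operator, and it is a $\gamma$-contraction in the uniform norm.

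In case (A), put $U_t=Q^{[t]}$. In case (P), put $U_0=Q^{[0]}(\cdot,\cdot,a)$ and $U_t=V^{[t]}$ for $t\ge1$. Then $U_t=\cB_tU_{t+1}$. By Lemma~\ref{lem:val}, $U_t(z,\cdot)$ is blockwise smooth and depends only on $x_{I_t}$.

The function $f_{t+1}$ is determined by $(Z_u,\xi_u)_{u\ge t+1}$. Given $Z_{t+1}$, it is therefore independent of $(Z_t,\xi_t)$, and hence of $F_t$. Since $\Pi$ is a finite linear combination of evaluations, it follows that $\bar f_t=\Pi\cB_t\bar f_{t+1}$. Consequently,
\begin{align*}
\|\bar f_t-U_t\|_\infty
&\le\|\Pi(\cB_t\bar f_{t+1}-\cB_tU_{t+1})\|_\infty+\|\Pi U_t-U_t\|_\infty\\
&\le\gamma\Lambda\|\bar f_{t+1}-U_{t+1}\|_\infty+Cm\zeta .
\end{align*}
Both functions vanish at $t=T+1$, and $\gamma\Lambda\le\sqrt\gamma$. Thus $\|\bar f_0-U_0\|_\infty\le Cm\zeta\le\eps/4$.

\paragraph{Step 3: averaging.}
Take $M$ independent networks. There are at most $K_0^m$ points in $\cY_{I_0}$. By \eqref{eq:bound}, Hoeffding's inequality and a union bound,
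\[
\Pr\Bigl(\Bigl\|\frac1M\sum_{k=1}^M\varphi_0^{(k)}-\E\varphi_0\Bigr\|_\infty>\frac{\eps}{4\Lambda}\Bigr)\le2K_0^m\exp(-cM\eps^2).
\]
This is less than one for $M=\lceil CmL_\eps\eps^{-2}\rceil$. Fix a realization outside this event. Applying $\Pi$, the average output is within $\eps/4$ of $\bar f_0(z_0,\cdot)$ at every $x$. The number of table entries is at most
\[
M(T+1)(m+1)K_0^b\le Cm^{2+2bd}L_\eps^2\,\eps^{-2-bd/q}.
\]

\paragraph{Step 4: finite precision.}
In each block, the weight vectors $w(\cdot\mid x)$ have at most $C$ nonzero entries, all bounded by two. Hence the block has a fixed subset of at most $(CK_0/\zeta)^C$ points whose weight vectors form a $\zeta$-net of all weight vectors in $\ell^1$. Replace each block of each entry of $F_{j,t}$ by a corresponding point of this subset. Round the entries of $R_t$ toward zero to multiples of $\zeta$. Each entry now takes $CL_\eps$ bits.

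By \eqref{eq:tele} and \eqref{eq:bound}, this replacement in the argument of $f_{t+1}$ changes its value by at most $Cm\zeta$. The rounded network therefore satisfies
\[
\|\varphi_t'-\varphi_t\|_\infty\le\gamma\Lambda\|\varphi'_{t+1}-\varphi_{t+1}\|_\infty+Cm\zeta .
\]
Its output moves by at most $Cm\zeta\le\eps/4$. Adding the errors of Steps 2--4 to that in \eqref{eq:bell} gives $\eps$.
\end{proof}

\subsection{Separations}\label{a:sep}

By \emph{bumps at scale $1/l$} on an $e$-dimensional cube we mean $l^e$ smooth functions with disjoint supports and values in $[0,1]$. Each equals one at its center, and its derivatives of order $n\le q$ are bounded by $Cl^n$. When $J$ is a power of two, there is a Hadamard matrix $\mathsf H\in\{\pm1\}^{J\times J}$, with $\mathsf H^\top\mathsf H=\mathsf H\mathsf H^\top=J\,\mathrm{Id}$.

\begin{proof}[Proof of Proposition~\ref{prop:sep}]
Take a breadth-first tree of $\cN_i^k$ rooted at $i$, and put $\Gamma:=\cN_i^k\setminus\{i\}$. The context runs through $0,1,\dots,k+1$ and then stays at $k+1$. The only nonzero reward is $r_i=r_0s_i$, with $0<r_0\le1$. For functions $\phi_j$ with values in $[-1,1]$, define the following dynamics.
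\begin{itemize}
\item In context $0$, each $j\in\Gamma$ moves to $\phi_j(s_j,a_j)$, and the other agents move to $0$.
\item In context $u$ with $1\le u<k$, each agent at depth $k-u$ multiplies its state by those of its children. The others stay put.
\item In context $k$, the root moves to the product of its children's states. The others stay put.
\item In context $k+1$, all agents move to $0$.
\end{itemize}
For every policy, each $g_{i,t}(z,\cdot,\cdot)$ is zero, or $r_0$ times a product of distinct state coordinates, or $r_0\prod_{j\in\Gamma}\phi_j$. Assumption~\ref{asm} thus needs checking only for the last function. Moreover,
\[
Q_i^\pi(0,s,a)=r_0s_i+r_0\gamma^{k+1}\prod_{j\in\Gamma}\phi_j(s_j,a_j).
\]

\emph{(a)} Take $r_0=1$, $\cA_j=\{0,1\}$ and $\phi_j=\exp(a_j(s_j-1))$. All state derivatives of the product are bounded by one. If $a=0$, the product equals $1$. If $a$ is the indicator of $j\in\Gamma$, it equals $\exp(s_j-1)$. At $s_j=-1$, the two critic values differ by $\gamma^{k+1}(1-\exp(-2))>2\eps$. An accurate critic must therefore retain every $j\in\Gamma$, and then the averaging over distant variables has no effect.

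Let $\mu$ be the centroid selected at $s$. For the indicator of $j$, Lagrange's remainder formula gives
\[
\eps\ge\gamma^{k+1}\exp(-2)\frac{|s_j-\mu_j|^{n+1}}{(n+1)!}\ge c\gamma^k|s_j-\mu_j|^q .
\]
This holds for every $j\in\Gamma$ with the same $\mu$. Hence $K$ cubes of side $C(\eps/\gamma^k)^{1/q}$ cover $[-1,1]^\Gamma$. Comparing volumes proves (a).

\emph{(b)} Let $l$ be a power of two and let $\psi_1,\dots,\psi_l$ be bumps at scale $1/l$ on $[-1,1]$. For $\theta\in\{1,\dots,l\}^\Gamma$, take $\phi_j=\sum_u\mathsf H_{\theta_ju}\psi_u(s_j)$ and $r_0=c_1l^{-q}$. Assumption~\ref{asm} holds if $c_1$ is a small constant. Choose the largest $l$ with $r_0\gamma^{k+1}\ge2\eps$, so that $l\ge(c\gamma^k/\eps)^{1/q}$.

Restrict all functions to the $l^{m_k}$ points where $z=0$, each $s_j$ with $j\in\Gamma$ is a bump center, and the other states are zero. The critics become $l^{m_k}$ orthogonal vectors with entries $\pm r_0\gamma^{k+1}$. After normalization, they form an orthonormal basis, each element of which lies within $1/2$ of the restricted linear space. The orthogonal projection onto that space therefore has trace at least $\frac34l^{m_k}$, which proves (b).

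\emph{(c)} Take $r_0=1$ and modify the dynamics. In context $0$, each $j\in\Gamma$ moves to a random sign with mean $s_j$. In context $1\le u<k$, each agent at depth $k-u$ moves to a Borel injective code, in $[-1,1]$, of its own and its children's actions. Every other agent $j$ moves to $a_j$. In context $k$, the root decodes all the signs from its children's actions and applies a function $\Phi:\{\pm1\}^\Gamma\to\{\pm1\}$ to obtain its next state. It moves to $0$ if the code is invalid, and the other agents move to $0$.

Consider any policy and $t\ge1$. For $z\ge1$ the transition ignores $s$, so $g_{i,t}(z,\cdot,a)$ is constant. For $z=0$ it is affine in each coordinate and bounded by one on the cube. Differentiating such a function in one coordinate gives half the difference of two of its values, so all its partial derivatives are bounded by one. Thus Assumption~\ref{asm} holds.

Under the policy $a_j=s_j$, we have $Q_i^\pi(0,s,a)=s_i+\gamma^{k+1}\Phi(s_\Gamma)$ whenever $s_\Gamma\in\{\pm1\}^\Gamma$. The $2^{2^{m_k}}$ choices of $\Phi$ give functions at mutual distance at least $2\gamma^{k+1}>2\eps$.
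\end{proof}

\subsection{The optimal exponent}\label{a:sharp}

Let $w_j^s$ be the weights of the state block of agent $j$. Define the \emph{ideal rows}
\[
W_j^\star(\cdot\mid z,y_{\cN_j}):=\int w_j^s(\cdot\mid s_j')\,P_j(ds_j'\mid z,y_{\cN_j}).
\]
They have mass one and norm at most $1+\eta$. Let $\cT_j$ be the family of functions $s_j\mapsto V^{[t]}(z,s_j,y_{-j})$, where $1\le t\le T$, $z\in\cZ$, and the other states are nodes. By Lemma~\ref{lem:val}, these functions are $C^q$ with derivatives bounded by $C$, and $|\cT_j|\le T|\cZ|K_0^m$. In particular, $\log(4|\cT_j|)\le CmL_\eps$.

\begin{lemma}[Accurate rows give an accurate critic]\label{lem:rows}
Suppose that a one-hop critic satisfies $|\widehat r-r_i|\le\zeta$ on $\cY_i$ and $\|\widehat P_g(\cdot\mid z)-P_g(\cdot\mid z)\|_1\le\zeta$ for all $z$. Suppose also that every row satisfies $|\int\phi\,d(W_j-W_j^\star)|\le\zeta$ for all $\phi\in\cT_j$. Then $\|\widehat Q^{[0]}-Q_i^\pi\|_\infty\le\eps$.
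\end{lemma}

\begin{proof}
Since the rows have mass one, $\widehat Q^{[t]}$ obeys the same bound on its radius of dependence as $Q^{[t]}$. Fix contexts $z,z'$ and a node $y$, and put $V:=V^{[t+1]}(z',\cdot)$. Because the next states are independent,
\[
\int V\,d\bigotimes_jW_j^\star=\int\Pi^sV\,d\bigotimes_jP_j .
\]
By Lemma~\ref{lem:prod}, this is within $Cm\zeta$ of $\int V\,d\bigotimes_jP_j$.

Now replace $W_j^\star$ by $W_j$ using \eqref{eq:tele}. In the $j$th term, $W_j-W_j^\star$ acts on members of $\cT_j$, and the other factors have total norm at most $(1+2\eta)^m\le\Lambda$. The integral changes by at most $m\Lambda\zeta$. The errors in $\widehat r$ and $\widehat P_g$ add at most $C\zeta$. By \eqref{eq:bell}, we obtain $|\widehat\cB Q^{[t+1]}-Q^{[t]}|\le Cm\zeta$ at the nodes.

The operator $\widehat\cB$ is $\gamma\Lambda$-Lipschitz in the uniform norm, and
\[
\widehat Q^{[t]}-Q^{[t]}=\Pi\bigl(\widehat\cB\widehat Q^{[t+1]}-\widehat\cB Q^{[t+1]}\bigr)+\Pi\bigl(\widehat\cB Q^{[t+1]}-Q^{[t]}\bigr)+\bigl(\Pi Q^{[t]}-Q^{[t]}\bigr).
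\]
Hence $\|\widehat Q^{[t]}-Q^{[t]}\|_\infty\le\gamma\Lambda^2\|\widehat Q^{[t+1]}-Q^{[t+1]}\|_\infty+Cm\zeta$. Since $\gamma\Lambda^2\le\sqrt\gamma$, iteration and \eqref{eq:bell} complete the proof.
\end{proof}

\begin{lemma}[Sparse rows]\label{lem:sparse}
Let $\nu$ be a finitely supported nonnegative measure on $\cS_j$ with mass at most two, and let $l\ge1$ be an integer. There is a nonnegative measure $\nu'$ of the same mass, carried by at most $Cl^{d_s}$ points of the support of $\nu$, such that
\[
\max_{\phi\in\cT_j}\Bigl|\int\phi\,d(\nu-\nu')\Bigr|\le Cl^{-q-d_s/2}\sqrt{\log(4|\cT_j|)} .
\]
\end{lemma}

\begin{proof}
Partition a cube of side $D$ containing $\cS_j$ into $l^{d_s}$ equal cells. Split the restriction of $\nu$ to each cell into as few equal parts as possible, each of mass at most $l^{-d_s}$. This writes $\nu=\sum_k\nu_k$ with at most $3l^{d_s}$ terms.

Consider the nonnegative measures on the support of $\nu_k$ that have the same moments as $\nu_k$ of every degree less than $q$. They form a bounded polytope defined by $p=\binom{d_s+q-1}{d_s}$ equations, so each vertex has at most $p$ atoms. Since $\nu_k$ is a convex combination of vertices, we can draw a random vertex $\nu_k'$ with mean $\nu_k$. Do so independently for each $k$, and put $\nu'=\sum_k\nu_k'$.

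For fixed $\phi$, the variables $\int\phi\,d(\nu_k-\nu_k')$ are independent and centered. Subtracting the Taylor polynomial of $\phi$ of order $q-1$ at a support point of $\nu_k$ shows that each is bounded by $Cl^{-d_s-q}$. By Hoeffding's inequality, their sum exceeds the stated bound in absolute value with probability at most $1/(2|\cT_j|)$. Some realization therefore works for all $\phi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(a)]
Apply Lemma~\ref{lem:sparse} to the positive and negative parts of each ideal row, with the least $l$ that makes each error bound at most $\zeta/4$. The new row has mass one and norm at most $1+\eta$. Its number of nonzero entries is at most
\[
C\bigl(\sqrt{mL_\eps}/\zeta\bigr)^{2d_s/(2q+d_s)}\le Cm^3L_\eps\,\eps^{-2d_s/(2q+d_s)} .
\]

Let $\varrho:=\min\{\eta,\zeta/(2V_{\max})\}$. Round all but one of the nonzero entries to multiples of $1/\lceil2K_0/\varrho\rceil$, and adjust the last to keep mass one. This moves the row by at most $\varrho$ in $\ell^1$. It now has norm at most $1+2\eta$ and error at most $\zeta$ on $\cT_j$. Each entry, with its position, takes $CL_\eps$ bits.

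Rounding $r_i$ and $P_g$ to the accuracy of Lemma~\ref{lem:rows} takes a further $CK_0L_\eps$ bits, and that lemma gives error at most $\eps$. There are at most $m|\cZ|K_0^{\Delta+1}$ rows, so the whole description has at most $\mathsf b_\eps$ bits.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(b)]
Choose $j'$ at distance two from $i$, and a common neighbor $j$. Let $l$ be a power of two, and put
\[
J:=l^{d_s},\qquad l':=\lfloor l^{1+d_s/(2q)}\rfloor\ge l,\qquad J':=(l')^{(\Delta+1)d}.
\]
Let $\psi_1,\dots,\psi_J$ be bumps at scale $1/l$ on $[-1,1]^{d_s}$. Let $\phi_1,\dots,\phi_{J'}$ be bumps at scale $1/l'$ in the continuous coordinates of $x_{\cN_i}$.

We also need even functions $\chi_1,\dots,\chi_J$ on $[-1,1]^{d_s}$. Place $2J$ disjoint bumps of width comparable to $1/l$, with centers $v_k^+$ and $v_k^-$, in the open half of the cube where the first coordinate is positive. Let $\chi_k$ be the bump at $v_k^+$ minus the bump at $v_k^-$, extended by $\chi_k(-v)=\chi_k(v)$. Then $\chi_k(\pm v_k^+)=1$, $\chi_k(\pm v_k^-)=-1$ and $\chi_k(0)=0$.

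For sign vectors $\theta_1,\dots,\theta_{J'}\in\{\pm1\}^J$, define
\[
G(v,v'):=c_1l^{-q}\sum_{k,k'}\mathsf H_{kk'}\chi_k(v)\psi_{k'}(v'),\qquad
p(x):=J^{-3/2}\sum_u\phi_u(x_{\cN_i})\,\mathsf H\theta_u\in\mathbb R^J .
\]
At most one $\phi_u$ is nonzero at any point, and $\|\mathsf H\theta_u\|_1\le\sqrt J\,\|\mathsf H\theta_u\|_2=J^{3/2}$. Hence $\|p(x)\|_1\le1$.

The context moves as $0\to1\to2\to2$, and any further context behaves like $2$. The only nonzero reward is $r_i=r_0s_{i,1}$, where $s_{i,1}$ is the first coordinate of $s_i$ and $r_0=\min\{R_{\max},\bar L\}$. Every agent moves to $0$, with the following exceptions.
\begin{itemize}
\item In context $0$, agent $j$ copies $s_{j'}$. For each $k$ with $p_k(x)\ne0$, agent $i$ moves to each of the two points $\pm v_k^{\operatorname{sign}p_k(x)}$ with probability $|p_k(x)|/2$. It moves to $0$ with the remaining probability.
\item In context $1$, agent $i$ moves to $(G(s_i,s_j),0,\dots,0)$.
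\end{itemize}
In context $0$, the next state $S_i'$ satisfies $\E S_i'=0$ and $\E\chi_k(S_i')=p_k(x)$. Thus, for every policy, the only nonzero expected rewards are $g_{i,0}=r_0s_{i,1}$, $g_{i,1}(1,x)=r_0G(s_i,s_j)$, and
\[
g_{i,2}(0,x)=r_0c_1l^{-q}\sum_{k'}\bigl(\mathsf H^\top p(x)\bigr)_{k'}\psi_{k'}(s_{j'})
=r_0c_1l^{-q-d_s/2}\sum_{u,k'}\theta_{u,k'}\,\phi_u(x_{\cN_i})\psi_{k'}(s_{j'}).
\]
The terms of the last sum have disjoint supports, as do the terms of $G$. Since $l^q\le(l')^q\le l^{q+d_s/2}$, all derivatives of order at most $q$ of $g_{i,1}$ and $g_{i,2}$ are bounded by $Cc_1r_0$. For a small constant $c_1\le1$, Assumption~\ref{asm} and (A) therefore hold.

Because $j'\notin\cN_i$, we can place $x_{\cN_i}$ and $s_{j'}$ at any pair of bump centers. The $2^{JJ'}$ choices of $\theta$ thus give critics at mutual distance at least $2\gamma^2r_0c_1l^{-q-d_s/2}$. Take the largest $l$ for which this exceeds $2\eps$. Then
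\[
\mathcal H_i(\eps)\ge JJ'\ge c\,l^{\,d_s+(\Delta+1)d(1+d_s/(2q))}=c\,l^{(q+d_s/2)\alpha}\ge c\,\eps^{-\alpha}.\qedhere
\]
\end{proof}

\subsection{Finite-sample analysis}\label{a:learn}

\begin{proof}[Proof of Theorem~\ref{thm:learn}(a)]
Take the at most $2^{\mathsf b_\eps}$ critics from Theorem~\ref{thm:sharp}(a) and clip them to $[-V_{\max},V_{\max}]$. In each, replace $z$ by a fixed representative of its class under $h_i$. The resulting family $\mathcal F$ can be evaluated on the data. By \eqref{eq:bell}, it contains a function $f^\circ$ with $\|f^\circ-Q^{[0]}\|_\infty\le\omega_i+5\eps/4$.

Let $X=(Z,S,A)$ and let $Y$ be the recorded return. Then $|Y|\le V_{\max}$, and the Markov property gives $\E[Y\mid X]=Q^{[0]}(X)$. For $f\in\mathcal F$, put
\[
D_f:=(f(X)-Y)^2-(Q^{[0]}(X)-Y)^2,\qquad e_f:=\|f-Q^{[0]}\|_{L^2(\nu)}^2 .
\]
Then $\E D_f=e_f$, $|D_f|\le4V_{\max}^2$ and $\E D_f^2\le16V_{\max}^2e_f$. By Bernstein's inequality and a union bound, with probability at least $1-\delta$ the empirical means satisfy
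\[
|\bar D_f-e_f|\le\tfrac12e_f+u\quad\text{for all }f\in\mathcal F,\qquad u:=C\log(2|\mathcal F|/\delta)/M_c .
\]
The least-squares estimate $\widetilde Q_i$ minimizes $\bar D_f$, so $e_{\widetilde Q_i}\le3e_{f^\circ}+4u$. The hypothesis on $M_c$ gives $4u\le\eps^2$. Therefore
\[
\|\widetilde Q_i-Q_i^\pi\|_{L^2(\nu)}\le\sqrt3\,(\omega_i+5\eps/4)+\eps+\eps/4\le2\omega_i+4\eps.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:learn}(b)]
\emph{Upper bound.} We sample disjoint neighborhoods simultaneously, as \citet{lu} do for finite factored MDPs. Color the agents greedily with $\Delta^2+1$ colors so that agents of the same color have disjoint one-hop neighborhoods. For each color and context, $K_0^{\Delta+1}$ global configurations suffice to present every agent of that color with each of its node inputs. Query each configuration
\[
n_0:=\bigl\lceil C\zeta^{-2}\bigl(mL_\eps+\log(N/\delta)\bigr)\bigr\rceil
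\]
times. The total is within the stated number of calls.

Let each row be the average of $w_j^s(\cdot\mid S_j')$ over $n_0$ draws at its input. It has mass one, norm at most $1+\eta$, and mean $W_j^\star$. For each test function, the summands are bounded by $2V_{\max}$. Over all $N$ critics, there are at most $NmT|\cZ|^2K_0^{m+\Delta+1}$ pairs of a row and a test function. The rewards at the nodes are observed exactly, and we take $\widehat P_g$ to be the empirical transition matrix. By Hoeffding's inequality and a union bound, the hypotheses of Lemma~\ref{lem:rows} hold for all agents with probability at least $1-\delta$.

\emph{Lower bound.} Use the contexts and the reward from the proof of Theorem~\ref{thm:sharp}(b). Every agent moves to $0$, except that in context $0$ agent $i$ moves to $(\pm1,0,\dots,0)$ with a random sign. In the base model the sign is fair. In model $u$ it has mean $3\eps\phi_u(x_{\cN_i})/(\gamma r_0)$, where $\phi_1,\dots,\phi_{J'}$ are now bumps at scale $1/\lfloor c\eps^{-1/q}\rfloor$. For small $c$ and $\eps$, these models satisfy Assumption~\ref{asm} and (A), and $J'\ge c\,\eps^{-(\Delta+1)d/q}$.

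The critic of model $u$ is at distance $3\eps$ from the base critic. If a method succeeds with probability $3/4$ on both, the two laws of its transcript have total variation distance at least $1/2$. By Pinsker's inequality, their relative entropy is at least $1/2$.

Suppose the method makes $n$ calls. Under the base model, the support of some $\phi_u$ receives at most $n/J'$ calls in expectation. Each such call contributes at most $C\eps^2$ to the relative entropy, and other calls contribute nothing. The chain rule gives $C\eps^2n/J'\ge1/2$, and hence $n\ge c\,\eps^{-2-(\Delta+1)d/q}$.
\end{proof}

\end{document}
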